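# How Much Sensing Does Spectrum Coordination Need? Sharp Collision Rates in the Two-User Energy Efficient Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchy often leads a primary user (PU) and a secondary user (SU) who maximize their energy efficiency to transmit on distinct carriers. This result assumes that the SU observes the PU's powers exactly. We ask how reliable the coordination remains when the SU has only an energy detector with $L$ samples per carrier, and the PU can exploit its errors. We treat any number of carriers, with fixed and commonly known gains, Gaussian samples, and a smooth S-shaped efficiency function with zero initial slope and target SINR at least one. Two regimes appear among the coordinated Stackelberg outcomes that are not already Nash equilibria. When the PU deters the SU from their common best carrier, the smallest collision probability along equilibria converging to the Stackelberg outcome is $(\kappa+o(1))/\sqrt{L\ln L}$, for an explicit $\kappa$. A threshold detector attains it. If the PU's preference for that carrier is strong enough, the bound holds for all equilibria. When the PU concedes the carrier, the outcome is approached by mixed equilibria, and collisions decay exponentially with an exponent that we determine exactly. We also show that error-free detection of the occupied carriers supports the second outcome but not the first.

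## I. Introduction

A cognitive radio listens before it transmits, so its interaction with a licensed user is naturally modeled as a Stackelberg game. For terminals limited by their batteries, the usual utility is the number of bits delivered per joule [1]. With several carriers, the simultaneous version of this game may have no pure Nash equilibrium [2]. Hierarchy was introduced for one carrier in [3]. Haddad, Hayel and Habachi [4] then showed that, with two carriers, it pushes the PU and the SU onto distinct carriers. The two-user game was solved for any number of carriers in [5], and more users were considered in [6]. A cost of sensing was studied in [7]. In all these hierarchical games, a user who senses learns the relevant powers exactly.

It is argued in [4] that the SU need only find out which carrier is occupied. However, in one of the equilibria of [4], the PU keeps its carrier by transmitting more power than it needs, just enough to drive the SU away. If nobody measures this extra power, the PU has no reason to spend it. This suggests our question: *how often must the users collide when the SU measures the PU's power from finitely many samples?*

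Noisy observation of a leader has a long history in game theory. Bagwell [8] showed that, when the follower's best response is unique, any noise with full support reduces the pure equilibrium outcomes to those of the simultaneous game. Van Damme and Hurkens [9] recovered the Stackelberg outcome of generic finite games as a limit of mixed equilibria. Their theorem does not cover a continuum of powers or an indifferent follower. Muthukumar and Sahai [10] obtained payoff losses of order roughly $L^{-1/2}$ in finite games. Their follower responds to an empirical estimate of a mixed commitment and is not required to hold equilibrium beliefs. We borrow two ideas from contract theory: writing incentives through the score of the observation, and punishing only in its extreme tail [11], [12]. Kullback–Leibler convergence rates for contracts with finitely many actions appear in [13]. A contract is a commitment, whereas our SU must find each of its reactions optimal. To our knowledge, neither convergence nor its rate has been established for the power control game.

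We make three contributions.

- When the PU deters the SU, we find the optimal collision probability $\kappa/\sqrt{L\ln L}$, with its constant, among equilibria converging to the Stackelberg outcome. The converse allows mixed and multi-carrier strategies.
- When the PU concedes the carrier and this is not already a Nash equilibrium, we prove that converging equilibria exist and that they all have the same explicit collision exponent.
- We show that presence detection suffices for concession but not for deterrence.

Sections II and III present the model and the games. Section IV describes the best responses, and Section V states the main results. Section VI treats presence detection, Section VII gives numerical values, and Section VIII concludes. The longer proofs are in the Appendix.

## II. The Cognitive Radio System Model

A PU (user 1) and an SU (user 2) share $K\ge2$ carriers. The gains $g_{nk}>0$ are fixed, and all parameters are commonly known. We describe the transmit powers $p_{nk}\ge0$ by the received signal-to-noise ratios $x_k=g_{1k}p_{1k}/\sigma^2$ and $y_k=g_{2k}p_{2k}/\sigma^2$. Up to constant factors, the energy efficiencies of [4] are

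$$
u_1(x,y)=\frac{\sum_k f\big(\frac{x_k}{1+y_k}\big)}{\sum_k x_k/g_{1k}},\qquad
u_2(x,y)=\frac{\sum_k f\big(\frac{y_k}{1+x_k}\big)}{\sum_k y_k/g_{2k}} .
$$

A silent user gets zero. Each utility is a weighted average of the efficiencies on the carriers used, with the transmit powers as weights.

The efficiency function $f$ is $C^2$, strictly increasing, and strictly convex then strictly concave. It satisfies $f(0)=f'(0)=0$ and $f(\infty)=1$. The function $\varphi(x)=f(x)/x$ then has a positive derivative on $(0,\gamma^*)$ and a negative one on $(\gamma^*,\infty)$, where $\gamma^*$ is the positive root of $xf'(x)=f(x)$. We assume $\gamma^*\ge1$ and write

$$\eta=\varphi(\gamma^*),\qquad m=\max f'.$$

Before transmitting, the SU collects $L$ independent samples with law $\mathcal{CN}(0,\sigma^2(1+\beta_kx_k))$ on each carrier $k$. Here $\beta_k>0$ is the gain of the sensing link relative to the PU's own link, and we put $\beta=\beta_1$. A sufficient statistic is the vector $S$ of normalized energies

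$$S_k=(1+\beta_kx_k)\,G_k ,$$

where the $G_k$ are independent, each being the mean of $L$ unit exponential variables. The density $p_x$ of $S$ is positive on $(0,\infty)^K$. Hence "almost every signal" has the same meaning for all $x$.

## III. The Game Theoretic Framework

### A. The hierarchical game with exact observation

Suppose first that the users have different best carriers, or that the SU's two best gains are within a factor $1+\gamma^*$. The Stackelberg equilibrium (SE) is then a Nash equilibrium of the simultaneous game, and needs no sensing. We therefore assume that carrier 1 is best for both users, and we rescale the utilities so that

$$g_{11}=\rho>1,\qquad g_{21}=r>1+\gamma^*,\qquad \max_{k\ge2}g_{1k}=\max_{k\ge2}g_{2k}=1 .$$

Fix carriers $i,j\ge2$ with $g_{1i}=g_{2j}=1$, and let $\mathbf e_k$ be the $k$th unit vector. Put

$$b=r-1,\qquad \chi=\max_{0<x\le b}\ \frac1x\, f\Big(\frac{x}{1+\gamma^*(1+x)}\Big).$$

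By [5, Prop. 3], which extends [4], the PU's action $\tilde x$ at the SE is the best of three options.

- *Deterrence:* the PU plays $b\,\mathbf e_1$, the SU plays $\gamma^*\mathbf e_j$, and the PU gets $\rho\varphi(b)$.
- *Retreat:* the PU plays $\gamma^*\mathbf e_i$, the SU plays $\gamma^*\mathbf e_1$, and the PU gets $\eta$.
- *Sharing:* both use carrier 1, and the PU gets $\rho\chi$.

Leaving ties aside, spectrum coordination thus occurs in two regions:

$$\mathcal D:\ \rho\varphi(b)>\max(\eta,\rho\chi),\qquad\qquad \mathcal R:\ \eta>\max(\rho\varphi(b),\rho\chi).$$

Against $b\,\mathbf e_1$, the SU is indifferent between $\gamma^*\mathbf e_j$ and $\gamma^*r\,\mathbf e_1$. The second choice exposes the PU to a noise-plus-interference level $J=1+\gamma^*r$. Since $f(\gamma^*)<f(b)$ and $\gamma^*J>b$, we have

$$\eta/J<\varphi(b).\tag{1}$$

### B. The sensing game

The PU draws its vector $X$ from a law $\mu$. The SU observes $S$ and chooses its vector $Y$, possibly at random. An *equilibrium* is a Nash equilibrium for the expected utilities. In particular, $Y$ is a best response to the posterior law of $X$ for almost every signal. A *collision* occurs when $X_kY_k>0$ for some $k$, and $P_L$ denotes its probability.

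**Definition 1 (Implementation).** *A sequence of equilibria, one for each large $L$, implements the SE if $X\to\tilde x$ in probability and $P_L\to0$.*

All limits are taken as $L\to\infty$, with the other parameters fixed.

## IV. Characterization of the Best Responses

### A. The secondary user's power control vector

For a belief $\pi$ about $X$, define

$$H_k(y)=g_{2k}\int \frac1y\, f\Big(\frac y{1+x_k}\Big)\,\pi(dx).$$

These functions are continuous and positive, and they vanish at $0$ and at $\infty$. By the weighted average property, the best responses are the nonzero vectors whose positive coordinates all attain $\max_{k,y}H_k(y)$. The next lemma extends the best response of [2] to uncertain beliefs.

**Lemma 1.**

*(a) If $\pi(x_1<b)=1$, the SU uses only carrier 1.*

*(b) If $\pi(z\le x_1\le z')=1$, the maximizers of $H_1$ lie in $[\gamma^*(1+z),\gamma^*(1+z')]$.*

*(c) Consider a sequence of beliefs under which $x_1\to z$ in probability. The maximizers of $H_1$ tend to $\gamma^*(1+z)$. If $z<b$, the SU eventually uses only carrier 1. If $z>b$ and $x_j\to0$ in probability, the SU eventually avoids carrier 1.*

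*Proof.* We always have $H_k\le\eta$ for $k\ge2$. In case (a), $H_1(\gamma^*r)>\eta$. For (b), the integrand increases strictly in $y$ up to $\gamma^*(1+x_1)$ and decreases strictly afterwards.

For (c), replacing $x_1$ by $z$ changes the integrand by at most $\min(\eta,m|x_1-z|)$. So $H_1$ converges uniformly to $rf(y/(1+z))/y$. This function has a single peak, of height $r\eta/(1+z)$, at $\gamma^*(1+z)$. The height is above $\eta$ if $z<b$ and below $\eta$ if $z>b$. In the same way, $\max H_j\to\eta$ when $x_j\to0$. ∎

### B. The primary user's power control vector

Fix an equilibrium and let $V>0$ be the PU's utility. Write $\mathbb E_x$ for the expectation when the PU plays $x$, and let

$$W(x)=\mathbb E_x\sum_kf\Big(\frac{x_k}{1+Y_k}\Big).$$

The function $W$ is continuous, because $f'$ is bounded and $x\mapsto p_x$ is continuous in $L^1$. Optimality of $\mu$ therefore reads

$$W(x)\le V\sum_k x_k/g_{1k}\quad\text{for all }x,\ \text{with equality on }\operatorname{supp}\mu .\tag{2}$$

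The support excludes $0$, since $u_1(x,y)\le\rho\max_k\varphi(x_k)\to0$ as $x\to0$. Since $W\le K$, every point of the support satisfies $x_k\le K/V$ for $k\ge2$.

## V. Spectrum Coordination

### A. Deterrence

Define the positive constants

$$d=f(b)-f(b/J),\qquad \kappa=\Big(1+\frac1{\beta b}\Big)\frac{f(b)-bf'(b)}{d}.\tag{3}$$

**Proposition 1 (First main result).** *In Region $\mathcal D$ the following hold.*

*(i) For every large $L$ there is a pure equilibrium in which the PU plays $b\,\mathbf e_1$. The SU plays $\gamma^*r\,\mathbf e_1$ if $S_1<\tau_L(1+\beta b)$, and $\gamma^*\mathbf e_j$ otherwise, where $1-\tau_L\sim\sqrt{(\ln L)/L}$. In this equilibrium*

$$P_L=\frac{\kappa+o(1)}{\sqrt{L\ln L}} .$$

*(ii) Every sequence of equilibria that implements the SE satisfies*

$$\liminf_{L\to\infty} P_L\sqrt{L\ln L}\ \ge\ \kappa .\tag{4}$$

*(iii) There is a constant $\rho_0$, depending only on $f,r,K,\beta_1,\dots,\beta_K$, such that for $\rho\ge\rho_0$ every sequence of equilibria satisfies (4).*

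The proof is given in Appendices A–C.

Part (i) escapes Bagwell's argument because the deterring power leaves the SU indifferent. The SU can therefore react to its measurement, although it learns nothing from it in equilibrium.

The slow rate comes from incentives. If the PU could be bound to a power slightly above $b$, a threshold detector would confirm that power with exponentially small error. An unbound PU would lower its power until the added risk of collision balanced the energy saved. The collisions in (4) are the least that make the deterring power worth paying for.

### B. Retreat

If $\rho\le1+\gamma^*$, retreat is a Nash equilibrium of the simultaneous game. Otherwise, the PU is tempted to overpower an SU who believes carrier 1 to be empty. Let $a$ be the power at which this starts to pay, that is, the smallest positive root of

$$\rho\, f\Big(\frac a{1+\gamma^*}\Big)=\eta\,a .$$

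**Proposition 2 (Second main result).** *In Region $\mathcal R$ with $\rho>1+\gamma^*$, there is a sequence of equilibria that implements the SE. Every such sequence satisfies*

$$\lim_{L\to\infty}-\frac1L\ln P_L=\mathcal E:=\beta a-\ln(1+\beta a),$$

*and in every such sequence the PU randomizes for all large $L$.*

The proof is given in Appendix D. The PU must occasionally transmit on carrier 1, since otherwise the SU would attribute any energy there to noise. The exponent is the Kullback–Leibler divergence per sample between the weakest worthwhile intrusion and silence. In the equilibria that we construct, the intruding PU keeps transmitting on carrier $i$, so that this carrier reveals nothing. It then uses two carriers at once, in contrast with the equilibria of [4], [5].

## VI. Implementation Issues

We now examine the receiver proposed in [4], which detects occupied carriers without measuring powers.

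**Proposition 3.** *Suppose that the SU observes only the set $\{k:X_k>0\}$, without error.*

*(i) In Region $\mathcal D$, every equilibrium satisfies*

$$\Pr(X_1>0,\ Y_1=0)\le\varphi(b)/\eta<1 .$$

*(ii) In Region $\mathcal R$, the Stackelberg outcome is an equilibrium outcome.*

*Proof.* (i) Let $A\ni1$ be a set observed with positive probability. Let $\theta$ be the probability that the SU then avoids carrier 1, and suppose $\theta>0$. By Lemma 1(a), the PU plays vectors with $x_1\ge b$ with positive probability. These vectors earn at most $\max(\rho\varphi(b),\eta)$, so $V\le\rho\varphi(b)$.

The PU can also play $\gamma^*$ on carrier 1 and arbitrarily small powers on the rest of $A$. This leaves the observation unchanged, so $V\ge\theta\rho\eta$. Hence $\theta\le\varphi(b)/\eta$, and averaging over $A$ gives the claim.

(ii) Let the SU play $\gamma^*\mathbf e_1$ when carrier 1 is empty, and $\gamma^*r\,\mathbf e_1$ otherwise. The second action is optimal under the belief $x_1=b$. By (1), the PU's efficiency on carrier 1 is at most $\rho\eta/J<\rho\varphi(b)<\eta$. Retreat is therefore optimal. ∎

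## VII. Numerical Illustration

Take $f(x)=(1-e^{-x})^{100}$, as in [4]. Then $\gamma^*\approx6.47$, $\eta\approx0.132$ and $\chi<10^{-84}$. Let $r=100$ and $\beta=0.01$. The two regions meet at $\rho\approx13.1$. The figures involving $L$ below are values of the leading terms, not finite-sample guarantees.

In Region $\mathcal D$, presence detection leaves the PU alone on carrier 1 less than 8% of the time. With energy detection, $\kappa\approx2.01$. The term $\kappa/\sqrt{L\ln L}$ equals 2.4% at $L=1000$, and it reaches $10^{-3}$ near $L=3\times10^5$.

In Region $\mathcal R$, with $\rho=10$, we find $a\approx37$ and $\mathcal E\approx0.055$. The term $e^{-L\mathcal E}$ reaches $10^{-3}$ near $L=125$.

## VIII. Conclusion

The spectrum coordination found in [4] survives energy detection, but its two forms need very different amounts of sensing. Retreat becomes exponentially reliable. Deterrence has to be enforced by collisions, whose probability cannot be asymptotically smaller than $\kappa/\sqrt{L\ln L}$. These results concern two users, known gains and a fixed sample size. Private gains and sensing of variable duration are not covered.

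## Appendix

### A. The tail of the energy detector

Put $\lambda=\sqrt{L\ln L}$ and $\psi(s)=s-1-\ln s$. Let $G$ be distributed as $G_k$, with distribution function $\Phi$. It has mean $1$ and variance $1/L$. The gamma density and Stirling's formula give

$$h(s):=s\Phi'(s)=h(1)\,e^{-L\psi(s)},\qquad h(1)\sim\sqrt{L/2\pi},\qquad h'(s)=L(1-s)\Phi'(s).$$

For $w\ge0$ we also have

$$h(\tau e^{-w})=h(\tau)\exp\big(-L(1-\tau)w-L\tau(w-1+e^{-w})\big),\tag{5}$$

where $0\le w-1+e^{-w}\le w^2/2$.

**Lemma 2.**

*(a) If $\tau=\tau_L\in(0,1)$ and $h(\tau)\to c\in(0,\infty)$, then $L(1-\tau)\sim\lambda$ and $\lambda\Phi(\tau)\to c$.*

*(b) There is a sequence $\varepsilon_L\to0$ such that every random variable $\xi\in[0,K]$, however it depends on $G$, satisfies*

$$\mathbb E[\xi\,L(1-G)]\le\lambda\,\mathbb E\xi+\varepsilon_L .$$

*Proof.* (a) The hypothesis gives $L\psi(\tau)=\frac12\ln L+O(1)$. Hence $L(1-\tau)^2\sim\ln L$, which is the first claim. Next, $\Phi(\tau)=\int_0^\infty h(\tau e^{-w})\,dw$. Substitute $t=L(1-\tau)w$ and use (5). The second term in the exponent is nonpositive and tends to zero for each fixed $t$. Dominated convergence gives $\Phi(\tau)\sim h(\tau)/(L(1-\tau))$.

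(b) Pointwise, $\xi L(1-G)\le\lambda\xi+K\,(L(1-G)-\lambda)^+$. For $\tau=1-\lambda/L$ we have $L\psi(\tau)=\frac12\ln L+o(1)$, so $h(\tau)\to1/\sqrt{2\pi}$. The formula for $h'$ and part (a) give

$$\mathbb E\,(L(1-G)-\lambda)^+=h(\tau)-\lambda\Phi(\tau)\to0 .\qquad∎$$

### B. Proof of Proposition 1(i)

Both actions of the SU are best responses to $b\,\mathbf e_1$. It remains to choose $\tau$ so that $b\,\mathbf e_1$ is optimal for the PU.

*Choice of the threshold.* Parametrize $x_1>0$ by $w=\ln\frac{1+\beta x_1}{1+\beta b}$, and set

$$A(w)=\varphi(x_1),\qquad \Delta(w)=\frac{f(x_1)-f(x_1/J)}{x_1}>0,\qquad q(w)=\Phi(\tau e^{-w}).$$

The SU enters carrier 1 with probability $q(w)$. So the PU's expected efficiency on that carrier is $\rho(A-q\Delta)$, whatever it does on the other carriers. Direct differentiation gives $\kappa=-A'(0)/\Delta(0)$.

Choose $\tau\in(0,1)$ such that

$$h(\tau)=\kappa+\Phi(\tau)\,\Delta'(0)/\Delta(0).\tag{6}$$

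A solution exists for large $L$, because $h(0)=\Phi(0)=0$ and $h(1)\to\infty$. By (6), $h(\tau)$ is bounded, which forces $\sqrt L(1-\tau)\to\infty$. Chebyshev's inequality gives $\Phi(\tau)\to0$, and hence $h(\tau)\to\kappa$. Lemma 2(a) now yields the stated asymptotics of $\tau$ and of $P_L=q(0)$.

*Optimality on carrier 1.* Let $v=A(0)-q(0)\Delta(0)$, so that $v\to\varphi(b)$. We must show that $A-q\Delta\le v$ everywhere. Equivalently, we must show that $q\ge T$, where

$$T(w)=\frac{A(w)-v}{\Delta(w)}=\frac{A(w)-A(0)}{\Delta(w)}+q(0)\frac{\Delta(0)}{\Delta(w)} .$$

We have $T(0)=q(0)$, and (6) says that $T'(0)=-h(\tau)=q'(0)$. On a fixed neighborhood of $0$, $T''$ is bounded uniformly in $L$.

Let $w_+=2q(0)/\kappa\sim2/\lambda$, and define $w_-<0$ by $\tau e^{-w_-}=1-L^{-1/2}$. Both tend to zero. Fix a small $\delta>0$ such that $T\le1/10$ on $[-\delta,0]$ for all large $L$. We consider four ranges, with $L$ large.

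- **$w\ge w_+$.** We have $A(w_+)=A(0)-(2+o(1))q(0)\Delta(0)<v$. Since $b>\gamma^*$, the function $A$ decreases on $[0,\infty)$. Hence $T(w)<0$.

- **$w_-\le w\le w_+$.** Put $s=\tau e^{-w}$. Since $h$ increases on $(0,1)$,
$$q''(w)=L(1-s)h(s)\ge\sqrt L\,h(\tau e^{-w_+}).$$
By (5), $h(\tau e^{-w_+})\to\kappa e^{-2}$. So $q-T$ is convex on this interval. It vanishes at $0$ together with its derivative, and is therefore nonnegative.

- **$-\delta\le w\le w_-$.** By the central limit theorem, $q(w)\ge\Phi(1-L^{-1/2})>1/10\ge T(w)$.

- **$w\le-\delta$.** Here $q(w)\ge\Phi(\tau e^{\delta})\to1$. Therefore $A-q\Delta\le\eta/J+(1-q)\eta<v$, by (1).

*Other carriers.* The efficiency on any other carrier is at most $\eta$, and $\eta<\rho v$ for large $L$. By the weighted average property, no vector earns more than $\rho v$. ∎

### C. Proof of Proposition 1(ii) and (iii)

*Step 1: the first-order condition.* Let $c(x)$ be the collision probability when the PU plays $x$. Define its loss of throughput

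$$\xi=\sum_k\Big[f(x_k)-f\Big(\frac{x_k}{1+Y_k}\Big)\Big]\in[0,K].$$

This loss vanishes unless there is a collision, so $\mathbb E_x\xi\le Kc(x)$.

Let $x\in\operatorname{supp}\mu$ with $x_k>0$. We may differentiate $W$ under the integral, since $f$ and $f'$ are bounded and $\partial p_x/\partial x_k$ is locally dominated by an integrable function. The score

$$\frac{\partial\ln p_x}{\partial x_k}=\frac{\beta_k}{1+\beta_kx_k}\,L(G_k-1)$$

has mean zero. So (2) gives

$$\frac V{g_{1k}}=\mathbb E_x\Big[\frac1{1+Y_k}f'\Big(\frac{x_k}{1+Y_k}\Big)\Big]+\frac{\beta_k}{1+\beta_kx_k}\,\mathbb E_x[\xi L(1-G_k)].$$

By Lemma 2(b),

$$\frac V{g_{1k}}\le f'(x_k)+m\,c(x)+\frac{\beta_k}{1+\beta_kx_k}\big(\lambda\,\mathbb E_x\xi+\varepsilon_L\big).\tag{7}$$

On the support we also have

$$(1-c(x))\,u_1(x,0)\le V\le u_1(x,0).\tag{8}$$

*Step 2: most actions are identified by the SU.* Put $\delta_L=L^{-1/12}$. Call $x'$ *close* to $x$ if

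$$|\ln(1+\beta_kx_k')-\ln(1+\beta_kx_k)|\le\delta_L\quad\text{for all }k.$$

Say that $x$ is *misidentified* when the posterior gives mass more than $\delta_L$ to vectors that are not close to $x$. Let $\omega(x)$ be the probability of this event when $x$ is played.

Draw $X'$ from the posterior, independently of $X$ given $S$. The pairs $(X',S)$ and $(X,S)$ have the same law. So both $\ln(1+\beta_kX_k)$ and $\ln(1+\beta_kX_k')$ differ from $\ln S_k$ by a variable distributed as $\ln G$. By Chebyshev's inequality,

$$\Pr(X'\text{ is not close to }X)\le2K\Pr(|\ln G|>\delta_L/2)\le\frac{32K}{L\delta_L^2}.$$

Markov's inequality gives $\int\omega\,d\mu\le32K/(L\delta_L^3)=32KL^{-3/4}$. Hence $\omega\le L^{-2/3}$ outside a set of $\mu$-measure $o(1)$.

Suppose now that (4) fails. Along a subsequence, $\lambda P_L\le\kappa_1$ for some constants $0<\kappa_1<\kappa_2<\kappa$. The set $\{\lambda c\le\kappa_2\}$ has $\mu$-measure at least $1-\kappa_1/\kappa_2$. We can therefore choose $x^L\in\operatorname{supp}\mu$ such that

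$$\lambda\,c(x^L)\le\kappa_2,\qquad\lambda\,\omega(x^L)\to0.\tag{9}$$

If the sequence implements the SE, we can also require $x^L\to b\,\mathbf e_1$.

*Step 3: (9) is incompatible with $x^L\to b\,\mathbf e_1$.* Assume both. By (8), $V\to\rho\varphi(b)$. Lemma 1(c) applies to any sequence of posteriors that do not misidentify $x^L$. Thus $Y_1\le\gamma^*r+o(1)$, uniformly outside the misidentification event.

The other coordinates of $x^L$ tend to zero, so $\xi\le d+o(1)$ outside that event. With (9), this gives $\lambda\,\mathbb E_{x^L}\xi\le\kappa_2d+o(1)$. Taking limits in (7) with $k=1$, we get

$$\varphi(b)-f'(b)\le\frac{\beta}{1+\beta b}\,\kappa_2d .$$

By (3), the left side equals $\beta\kappa d/(1+\beta b)$. This contradicts $\kappa_2<\kappa$ and proves (ii).

*Step 4: proof of (iii).* We first bound $V$ from below in any equilibrium. Since $X_j\le K/V$, the SU can always obtain $\eta/(1+K/V)$ on carrier $j$. As $H_1(y)\le r/y$, it follows that

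$$Y_1\le\bar y:=r(1+K/V)/\eta .$$

By playing $\gamma^*(1+\bar y)\mathbf e_1$, the PU earns at least $\rho\eta/(1+\bar y)$. Rearranging $V(1+\bar y)\ge\rho\eta$ gives

$$V\ge\frac{\rho\eta^2-rK}{\eta+r}.$$

Define $\rho_0$ as the value of $\rho$ at which the right side equals $V_0:=m+1+K\kappa\max_k\beta_k$. Let $\rho\ge\rho_0$, and take $x^L$ as in (9).

If $x_k^L>0$ for some $k\ge2$, then (7) gives $V\le m+\beta_kK\kappa_2+o(1)<V_0$, which is impossible. So $x^L=z_L\mathbf e_1$ for large $L$. Since $\rho\varphi(z_L)\ge V_0$, a subsequence of $z_L$ converges to some $z\in(0,\infty)$. By (8), $V\to\rho\varphi(z)$.

- If $z<b$, Lemma 1(c) gives $c(x^L)\ge1-\omega(x^L)$ for large $L$, which contradicts (9).
- If $z>b$, Lemma 1(c) gives $c(x^L)\le\omega(x^L)$ for large $L$. Then (7) and (9) imply $\varphi(z)\le f'(z)$, which is false for $z>\gamma^*$.
- If $z=b$, Step 3 gives a contradiction.

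This proves (iii). ∎

### D. Proof of Proposition 2

For scalars $x,y\ge0$, let

$$F(x,y)=f\Big(\frac x{1+y}\Big)-\frac{\eta x}\rho .$$

This function is nonincreasing in $y$. The definition of Region $\mathcal R$ gives

$$F(x,0)<0\ \text{ for }x\ge b,\qquad F\big(z,\gamma^*(1+z)\big)<0\ \text{ for }0<z\le b.\tag{10}$$

The function $x\mapsto f(x/(1+\gamma^*))/x$ rises strictly from $0$ to its maximum $\eta/(1+\gamma^*)>\eta/\rho$. So $a$ exists, and $F(\cdot,\gamma^*)$ is negative on $(0,a)$ and positive just above $a$. Note that $\mathcal E=\psi(1+\beta a)$.

Call an equilibrium *regular* if $\operatorname{supp}\mu\subset\{x_1<b\}$. By Lemma 1, the SU then uses only carrier 1, with $Y_1\ge\gamma^*$. It follows that $P_L=\mu(x_1>0)$. Also $V\ge\eta$, since the PU can play $\gamma^*\mathbf e_i$.

*Step 1: a regular equilibrium exists for every $L$.* Consider an auxiliary game. The PU picks $x\in[0,b]$ and receives $F(x,y)$. The SU sees $S_1$, picks $y\in[\gamma^*,\gamma^*r]$, and receives $f(y/(1+x))/y$.

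We use the following case of Balder's existence theorem [14]. Consider a game with finitely many players, independent types and compact metric action sets. If its payoffs are bounded, measurable in the types and continuous in the actions, it has an equilibrium in behavioral strategies.

To apply this, regard $S_1$ as the SU's type, drawn from its law under $x=b$. Multiply both payoffs by the likelihood ratio of $x$ to $b$. This ratio is continuous and at most $(1+\beta b)^L$, and the expected payoffs are unchanged. So the auxiliary game has an equilibrium.

Let $z$ be the smallest point in the PU's support. By Lemma 1(b), the restriction on $y$ does not bind, and $y\ge\gamma^*(1+z)$ almost surely. If $z>0$, the PU's payoff at $z$ is negative by (10), whereas $x=0$ earns zero. So $z=0$, and the PU's equilibrium payoff is zero. By (10), $b$ is not in the support.

Return to the sensing game. Let the PU play $x\,\mathbf e_1+\gamma^*\mathbf e_i$ and the SU play $y\,\mathbf e_1$, with $x$ and $y$ chosen as in the auxiliary equilibrium. The other measurements are independent of $(x,S_1)$, so the SU responds optimally by Lemma 1(a) and (b). For any vector $x'$,

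$$W(x')-\eta\sum_k\frac{x'_k}{g_{1k}}=\mathbb E_{x'}F(x'_1,Y_1)+\sum_{k\ge2}\Big(f(x_k')-\frac{\eta x_k'}{g_{1k}}\Big).\tag{11}$$

The first term is nonpositive, by the auxiliary equilibrium if $x'_1\le b$ and by (10) otherwise. The remaining terms are nonpositive because $\varphi\le\eta$. All terms vanish on the support. Thus (2) holds with $V=\eta$, and we have a regular equilibrium.

*Step 2: regular equilibria satisfy $P_L\le e^{-L(\mathcal E-o(1))}$.* Their supports lie in a fixed cube, because $V\ge\eta$. At a support point with $x_1>0$, relations (2) and (11) together with $V\ge\eta$ give

$$\mathbb E_xF(x_1,Y_1)\ge0.\tag{12}$$

Since $Y_1\ge\gamma^*$, this forces $x_1\ge a$.

Suppose that $P_L\ge e^{-L(\mathcal E-\varepsilon)}$ along a subsequence, for some $\varepsilon>0$. Partition $\operatorname{supp}\mu\cap\{x_1>0\}$ into $O(L^K)$ cells of diameter $O(1/L)$. One cell $Q$ has mass at least $P_Le^{-o(L)}$. Pick $x^L\in Q$, and pass to a subsequence on which $x_1^L\to z\in[a,b]$.

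Let the PU play $x^L$. For $x'$ in the cube, put $t_k=(1+\beta_kx^L_k)/(1+\beta_kx'_k)$. Then

$$\frac{p_{x'}(S)}{p_{x^L}(S)}=\exp\Big(-L\sum_k\big[\psi(t_k)+(G_k-1)(t_k-1)\big]\Big).$$

With probability tending to one, $\max_k|G_k-1|\le L^{-1/3}$. On this event the terms $(G_k-1)(t_k-1)$ are $o(1)$, uniformly in $x'$. The integral of the likelihood ratio against $\mu$ is then

- at least $P_Le^{-o(L)}$ over $Q$;
- at most $e^{-L(\mathcal E-o(1))}$ over $\{x_1'=0\}$, because $x_1^L\ge a$;
- at most $P_Le^{-c_\delta L}$ over $\{x_1'>0,\ |x_1'-z|>\delta\}$, for each fixed $\delta>0$ and some $c_\delta>0$.

The last two integrals are negligible compared with the first. So the posterior law of $X_1$ concentrates at $z$, and Lemma 1(c) gives $Y_1\to\gamma^*(1+z)$ in probability. By bounded convergence, (12) yields $F(z,\gamma^*(1+z))\ge0$. This contradicts (10) and proves the bound.

In particular, the equilibria of Step 1 implement the SE.

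*Step 3: every implementing sequence is eventually regular.* The utility $u_1$ is bounded, and it equals $u_1(X,0)$ when there is no collision. Hence $V\to\eta$. For large $L$ and any $x$ with $x_1\ge b$,

$$W(x)-V\sum_k\frac{x_k}{g_{1k}}\le b\Big(\varphi(b)-\frac V\rho\Big)+(K-1)\sup_{t\ge0}\big(f(t)-Vt\big).$$

The first term has a negative limit. The second tends to zero, since $f(t)\le\min(1,\eta t)$. By (2), such an $x$ is outside the support for large $L$.

*Step 4: every implementing sequence satisfies $P_L\ge e^{-L(\mathcal E+o(1))}$.* Suppose that $P_L\le e^{-L(\mathcal E+3\varepsilon)}$ along a subsequence, for some $\varepsilon>0$. Choose $a'>a$ such that $F(a',\gamma^*)>0$ and $\psi(1+\beta a')<\mathcal E+\varepsilon$. Let the PU deviate by drawing $X$ from $\mu$ and replacing its first coordinate by $a'$.

This deviation does not change the law of $S_{-1}=(S_2,\dots,S_K)$. Let $\theta$ be the equilibrium probability of $X_1>0$ given $S_{-1}$. By Step 3, $\mathbb E\theta=P_L$. By Markov's inequality, $\theta\le e^{-L(\mathcal E+2\varepsilon)}$ with probability tending to one.

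The likelihood of $S_1$ under any $x_1$ is at most $e^{L\psi(S_1)}$ times its likelihood under $x_1=0$. Under the deviation, $S_1\to1+\beta a'$ in probability. So, with probability tending to one, the SU's posterior odds for $X_1>0$ are at most

$$e^{L(\mathcal E+\varepsilon)}\frac\theta{1-\theta}\le2e^{-\varepsilon L}.$$

By Lemma 1(c), $Y\to\gamma^*\mathbf e_1$ in probability. The expected utility of the deviation therefore tends to

$$\frac{f\big(\frac{a'}{1+\gamma^*}\big)+f(\gamma^*)}{a'/\rho+\gamma^*}.$$

This exceeds $\eta$, because $F(a',\gamma^*)>0$ and $f(\gamma^*)=\eta\gamma^*$. Since $V\to\eta$, the deviation is profitable for large $L$, a contradiction.

Steps 2–4 give the exponent. They also show that $0<\mu(x_1>0)<1$ for large $L$, so the PU randomizes. ∎
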